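# The Price of Foresight for Variable Rebalanced Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaivoronski and Stella [4] proposed a benchmark for nonstationary markets which holds, in every period, the constant rebalanced portfolio that is best for the next $r$ periods. They asked how closely an investor who sees only the past can follow it. We answer this question for $m\ge2$ stocks without trading costs. If the price relatives of each period have bounded ratio and $r$ is large, the minimax loss of growth rate has exact order $m\log r/r$. Optimizing over the last $r$ periods attains this order. For unrestricted price relatives and fixed $m$ the loss is $O(\log^{m+2}r/r)$.

We then let the window of the benchmark contain $p$ past and $q$ future periods, $r=p+q+1$. For fixed $m$, bounded ratio and $p\ge\min\{q,r^{2/3}\}$, the minimax loss is $\min\{\sqrt{q+1},r^{1/3}\}/r$ up to logarithmic factors. A centered window therefore costs about $r^{-2/3}$, and is polynomially harder to follow than a window lying wholly in the future. For the remaining positive $p$ our upper and lower bounds do not match in general.

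KEYWORDS: universal portfolios, variable rebalanced portfolios, sliding window, minimax regret, nonstationary optimization

## 1 Introduction

This paper concerns portfolio selection without a statistical model of prices. Cover [3] showed that an investor can attain the growth rate of the best constant rebalanced portfolio (BCRP) chosen in hindsight. The exact cost of doing so was found in [12]. Gaivoronski and Stella [4] reached the same growth rate, under curvature and boundedness conditions, by repeatedly optimizing over the past.

They also argued that a constant portfolio is the wrong benchmark for a changing market. In its place they proposed the optimum over a moving window of future periods, and as its realizable counterpart the optimum over a moving window of past periods. They remarked without proof that their method should relate the two. They left open the asymptotic comparison, the choice of the window length and the treatment of trading costs. We address the first two questions, and we study how the answer depends on the position of the window.

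Some notation is needed to state the results. There are $m\ge2$ stocks, and portfolios belong to
$$X=\Big\{x\in\mathbb R^m:\ x_i\ge0,\ \sum_i x_i=1\Big\}.$$
A *market* is a sequence of nonzero vectors of price relatives $z^t\ge0$. The logarithmic return in period $t$ is $f^t(x)=\log\langle x,z^t\rangle$. A *strategy* chooses $y^t\in X$ as a function of $z^1,\dots,z^{t-1}$. There are no trading costs.

Rescaling $z^t$ does not change ratios of wealth, so we take $\max_i z^t_i=1$. For $\kappa>1$, the market is *$\kappa$-bounded* if $z_i^t\ge1/\kappa$ for all $i,t$. A period is *flat* if $z^t=(1,\dots,1)$. Periods $t\le0$ are taken to be flat, and a finite market is continued by flat periods. Intervals of periods consist of integers.

**Definition 1 (Variable rebalanced portfolios [4]).** For $r\ge1$, let $u^k$ be any maximizer over $X$, selected from the past data, of
$$F^k(x)=\sum_{t=k-r}^{k-1}f^t(x).$$
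The *successive variable rebalanced portfolio* (SVRP) holds $u^t$ in period $t$. For a horizon $n\ge r$, the *best variable rebalanced portfolio* (BVRP) holds $u^{t+r}$ in period $t\le n-r$ and $u^{n+1}$ afterwards. Its wealth $S_n^r$ is given by
$$\log S_n^r=\sum_{t=1}^{n-r}f^t(u^{t+r})+F^{n+1}(u^{n+1}).$$

A portfolio that is best locally in time may just as naturally be defined by a window which extends in both directions.

**Definition 2 (Price of foresight).** Let $p,q\ge0$ and $r=p+q+1$. The *$(p,q)$-benchmark* holds in period $t$ the portfolio $u^{t+q+1}$, which is a BCRP for $[t-p,t+q]$. Its price is
$$\rho(p,q)=\inf_y\ \sup_z\ \limsup_{n\to\infty}\frac1n\sum_{t=1}^n\big(f^t(u^{t+q+1})-f^t(y^t)\big),$$
where $y$ ranges over strategies and $z$ over $\kappa$-bounded markets. The sum is called the *regret*.

The logarithm is strictly concave, so all maximizers have the same return in each period of their window. The wealth of a benchmark is therefore independent of the selection. The price of the BVRP is $\rho(0,r-1)$.

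Changing benchmarks are usually treated through switching, adaptive or dynamic regret [1, 7, 16, 17]. For bounded markets and fixed $m$, the recent bounds of [17] give regret of order $1+n^{1/3}P^{2/3}$, up to logarithms, against any sequence of portfolios with path length $P$. Even if the benchmark moves by only $1/r$ per period, this is a loss of $r^{-2/3}$ per period.

We prove that for $r$ large in terms of $m$ and $\kappa$,
$$\frac{(m-1)\log r}{8r}\ \le\ \rho(0,r-1)\ \le\ \frac{20\kappa^2m\log(1+r^3)}{r}.\tag{1}$$
The upper bound is attained by the SVRP and needs no curvature condition. A single strategy attains the same order for all $r$ at once. For all $p,q$ we prove
$$c\,\frac{\min\{\sqrt{q+1},\sqrt{p+1},r^{1/3}\}}{r}\ \le\ \rho(p,q)\ \le\ C\lambda^{3/2}\,\frac{\min\{\sqrt{q+1},\,p+1,\,r^{1/3}\}}{r}.\tag{2}$$
Here and below $\lambda=m\log(1+r^3)>1$, and $c,C$ denote positive constants which depend only on $\kappa$.

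Fix $m$, $\kappa$ and a large $r$, and slide the window forward. Up to logarithms, the price first grows like $\sqrt{q+1}/r$. It stays at $r^{-2/3}$ while both $p$ and $q$ exceed $r^{2/3}$. It is back at $1/r$ when the window has left the past entirely.

All these benchmarks use the same sequence of portfolios, shifted in time. Hence the lower bound in (2) shows that no guarantee stated only in terms of the variation of the benchmark can yield (1).

Section 2 treats the BVRP, including unrestricted markets. Section 3 proves the upper bound in (2). Section 4 constructs the markets which give both lower bounds. Section 5 describes what remains open.

Sliding windows have also been studied against other benchmarks. Schneider and Vodrahalli [14] show that mean-based learning rules run on a window can have linear regret against a fixed action. Liu and Hsieh [11] aggregate backward-looking windows of different lengths and compete with the best sequence of them. Neither paper compares with a window that contains future data.

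## 2 Successive variable rebalanced portfolios (SVRP)

Every period enters the moving window once and leaves it once. On entry it changes the optimal value by about the return of the SVRP. On exit it changes that value by about minus the return of the BVRP. Since the changes telescope, the two portfolios earn nearly the same.

**Lemma 1 (Reversal identity).** *Suppose that all price relatives are positive, and put $\delta_k=F^{k+1}(u^{k+1})-F^{k+1}(u^k)\ge0$. Then for $n\ge r$*
$$\log S_n^r-\sum_{k=1}^nf^k(u^k)=\sum_{k=1}^n\delta_k .$$

**Proof.** We have $F^1=0$, and $f^t=0$ for $t\le0$. So in every market
$$\log S_n^r=\sum_{k=1}^n\Big(F^{k+1}(u^{k+1})-F^k(u^k)+f^{k-r}(u^k)\Big).\tag{3}$$
Since $F^k-f^{k-r}=F^{k+1}-f^k$, the $k$-th term equals $f^k(u^k)+\delta_k$. $\diamond$

To estimate $\delta_k$ we use a standard inequality, see [6].

**Lemma 2.** *Let $g^1,\dots,g^N\in[0,B]^m$ with $N\le r$. Put $H_j=r^{-2}\mathrm{Id}+\sum_{i\le j}g^i(g^i)^T$, and call $l_j=(g^j)^TH_j^{-1}g^j$ the leverage of $g^j$. Then*
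$$\sum_j l_j\le m\log(1+r^3B^2),\qquad \langle w,g^j\rangle^2\le l_j\,w^TH_jw\quad\text{for all }w.$$

**Proof.** We have $l_j=1-\det H_{j-1}/\det H_j\le\log(\det H_j/\det H_{j-1})$. Moreover,
$$\det(r^2H_N)\le\big(\operatorname{tr}(r^2H_N)/m\big)^m\le(1+r^3B^2)^m.$$
The second claim is the Cauchy–Schwarz inequality. $\diamond$

For a set $K$ of periods, write
$$\|w\|_K^2=r^{-2}|w|^2+\sum_{t\in K}\langle w,z^t\rangle^2,$$
where $|w|$ is the Euclidean norm. Cut the positive periods into *segments* of length $r$. Apply Lemma 2 to the price relatives of each segment, once forwards and once backwards. (Backward leverages are used for sliding windows in [2].) Let $\ell_t$ be the sum of the two leverages of $z^t$, and put $\ell_t=0$ for $t\le0$. Then
$$\sum_{t\le n}\ell_t\le4\lambda n/r\qquad(n\ge r).\tag{4}$$

An interval $K\ni t$ with at least $r$ periods contains one end of the segment of $t$. Hence, for such $K$ and any difference $w$ of two portfolios,
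$$\langle w,z^t\rangle^2\le\ell_t\|w\|_K^2 .\tag{5}$$

Put $\Delta^k=u^{k+1}-u^k$, $K_k=[k-r,k]$ and $v_k=\|\Delta^k\|^2_{K_k}$.

**Lemma 3.** *Suppose that the market is $\kappa$-bounded and $n\ge r$. Then both $\sum_{k=1}^nv_k$ and $\sum_{k=1}^n\delta_k$ are at most $20\kappa^2\lambda n/r$.*

**Proof.** Fix $k$, and let $a_t=\langle u^k,z^t\rangle$ and $b_t=\langle u^{k+1},z^t\rangle$. The first order optimality conditions for $u^k$ and $u^{k+1}$ give
$$\sum_{t=k-r}^{k-1}\frac{b_t-a_t}{a_t}\le0,\qquad\sum_{t=k-r+1}^{k}\frac{a_t-b_t}{b_t}\le0.\tag{6}$$
Let $\omega=\kappa(|b_k-a_k|+|b_{k-r}-a_{k-r}|)$. Complete both sums in (6) to $K_k$ and add them. This yields
$$\sum_{t\in K_k}\frac{(b_t-a_t)^2}{a_tb_t}\le\frac{b_k-a_k}{a_k}+\frac{a_{k-r}-b_{k-r}}{b_{k-r}}\le\omega .$$
As $a_tb_t\le1$, we get $v_k\le\omega+2r^{-2}$. The first inequality in (6) also gives
$$\delta_k\le\sum_{t=k-r+1}^k\frac{b_t-a_t}{a_t}\le\omega.$$
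On the other hand, by (5),
$$\omega\le\kappa\sqrt{v_k}\big(\sqrt{\ell_k}+\sqrt{\ell_{k-r}}\big)\le\tfrac12v_k+\kappa^2(\ell_k+\ell_{k-r}).$$
Therefore $v_k$ and $\delta_k$ are both at most $2\kappa^2(\ell_k+\ell_{k-r})+4r^{-2}$. Sum over $k$ and use (4). $\diamond$

**Theorem 1.** *Suppose that the market is $\kappa$-bounded. Then:*

*1. For all $n\ge r$ the SVRP satisfies*
$$0\le\log S_n^r-\sum_{t=1}^nf^t(u^t)\le20\kappa^2m\log(1+r^3)\,\frac nr .$$

*2. One strategy $y$, which depends on none of $r,n,\kappa$, satisfies for all $n\ge r\ge1$*
$$\log S_n^r-\sum_{t=1}^nf^t(y^t)\le21\kappa^2m\log(1+r^3)\,\frac nr .$$

**Proof.** Part 1 combines Lemmas 1 and 3. For part 2, give the fraction $1/(r(r+1))$ of the initial capital to the SVRP of order $r$, and never move capital between these accounts. The additional regret is at most $\log(r(r+1))\le\lambda$. $\diamond$

In period $k$ all orders $r\ge k-1$ share one objective function. The strategy of part 2 therefore solves at most $k$ concave problems in that period.

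Without a bound on the price relatives the SVRP can lose all its capital. As in [8], we prevent this by mixing in the uniform portfolio.

**Theorem 2.** *Let $n\ge r\ge2$ and $y^k=(1-\frac1r)u^k+\frac1r(\frac1m,\dots,\frac1m)$. There is an absolute constant $C_0$ such that in every market*
$$\log S_n^r-\sum_{k=1}^nf^k(y^k)\le C_0\,m\,\big(2+\log_2(mr)\big)^{m+2}\,\frac nr .$$

**Proof.** Optimality of $u^k$ gives $\sum_{t=k-r}^{k-1}z_i^t/\langle u^k,z^t\rangle\le r$ for every $i$. Consequently
$$\langle u^k,z^t\rangle\ge1/r\qquad(k-r\le t<k).\tag{7}$$
In particular (6) remains valid. With $a_t,b_t$ as before, put $W=[k-r+1,k-1]$ and
$$\alpha=(1-a_k/b_k)_+,\qquad\beta=(1-b_{k-r}/a_{k-r})_+,\qquad Z_k=\alpha+\beta\le2 .$$
From (6) we obtain
$$\sum_{t\in W}\log\frac{b_t}{a_t}\le\beta,\qquad\sum_{t\in W}\frac{(b_t-a_t)^2}{a_tb_t}\le Z_k .\tag{8}$$
The second inequality implies $1/4\le a_t/b_t\le4$ on $W$.

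By (3), the regret is the sum over $k$ of
$$\log\frac{b_k}{\langle y^k,z^k\rangle}+\sum_{t\in W}\log\frac{b_t}{a_t}.$$
The first term is always at most $\log(mr)$. It is at most $2\alpha+2/r$ when $\alpha\le1/2$. Thus the regret is at most
$$2\log(mr)\sum_{k=1}^nZ_k+2n/r.\tag{9}$$

For $u\in X$, form $\hat u$ by rounding each coordinate up to the nearest number $2^j/(mr)$, $j=0,1,\dots$. There are at most $N=(2+\log_2(mr))^m$ such vectors. We have $\hat u\ge u$, and $\langle\hat u,z^t\rangle\le3\langle u,z^t\rangle$ whenever $\langle u,z^t\rangle\ge1/r$.

Give period $t$ the colour $\hat u^{t+1}$ and the vector $g^t=z^t/\langle\hat u^{t+1},z^t\rangle$. By (7), $g^t\in[0,r]^m$. Apply Lemma 2 forwards to each colour class of each segment, and call the leverages $l_t^+$. Their sum over one class is at most $2\lambda$.

Suppose that $\alpha>0$. Then $\alpha/3\le\langle\Delta^k,g^k\rangle\le\alpha$. An earlier period $t$ in the class of $k$ belongs to $W$ and has $\hat u^{t+1}=\hat u^{k+1}\ge u^{k+1}$. Therefore
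$$\langle\Delta^k,g^t\rangle^2\le\frac{(b_t-a_t)^2}{b_t^2}\le4\,\frac{(b_t-a_t)^2}{a_tb_t}.$$
Lemma 2 and (8) now give
$$\alpha^2\le9l_k^+\,(2r^{-2}+4Z_k+\alpha^2)\le45\,l_k^+\,(Z_k+1/r).$$

Next give period $t$ the colour $\hat u^{t+r}$ and the vector $z^t/\langle\hat u^{t+r},z^t\rangle$, and apply Lemma 2 backwards. Call the leverages $l_t^-$, with $l_t^-=0$ for $t\le0$. The same argument with $a$ and $b$ exchanged gives $\beta^2\le45\,l^-_{k-r}(Z_k+1/r)$.

Hence $Z_k^2\le90(l_k^++l_{k-r}^-)(Z_k+1/r)$, which implies $Z_k\le180(l_k^++l^-_{k-r})+1/r$. The leverages sum over $k\le n$ to at most $8N\lambda n/r$. Substitution in (9) proves the theorem. $\diamond$

## 3 Anchored portfolios for two-sided windows

Lemma 1 applies because the current period sits at an end of the window. For other positions we track the benchmark directly. We use the online Newton step of [6] with a long step, and pull it towards an anchor in the manner of fixed share [9].

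**Definition 3 (Anchored portfolio).** Let $I=[t_0,t_1]$ have at most $r$ periods. Let $h\ge1$ and $\eta\ge\kappa$. Suppose that an anchor $\pi^t\in X$ is known at the start of each period $t\in I$.

1. Take $y^{t_0}=\pi^{t_0}$.
2. After period $t$, put $H_t=r^{-2}\mathrm{Id}+\sum_{j=t_0}^tz^j(z^j)^T$. Let $w^t$ be the projection onto $X$, in the norm $\|\cdot\|_{[t_0,t]}$, of $y^t+\eta H_t^{-1}z^t/\langle y^t,z^t\rangle$.
3. Take $y^{t+1}=(1-1/h)w^t+\pi^{t+1}/h$.

**Lemma 4.** *Suppose that the market is $\kappa$-bounded. For any portfolios $x^t$, the regret $R_I=\sum_{t\in I}(f^t(x^t)-f^t(y^t))$ of the anchored portfolio satisfies*
$$2\eta R_I\le\eta^2\kappa^2\lambda+2+\sum_{t=t_0}^{t_1-1}\Big(\frac2h\|x^t-\pi^{t+1}\|^2_{[t_0,t]}+2h\|x^{t+1}-x^t\|^2_{[t_0,t]}\Big).$$

**Proof.** Let $\Phi_t=\|x^t-y^t\|^2_{[t_0,t-1]}$, so that $\Phi_{t_0}\le2$. Let $d=\langle x^t-y^t,z^t\rangle/\langle y^t,z^t\rangle$. Since $-1<d\le\kappa-1$,
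$$f^t(x^t)-f^t(y^t)=\log(1+d)\le d-\frac{d^2}{2\kappa}\le d-\frac{d^2}{2\eta}.$$
Projection does not increase the distance to $x^t$, and $\langle x^t-y^t,z^t\rangle^2\le d^2$. Thus
$$\|x^t-w^t\|^2_{[t_0,t]}\le\Phi_t+d^2-2\eta d+\eta^2\kappa^2(z^t)^TH_t^{-1}z^t .$$
Furthermore,
$$x^{t+1}-y^{t+1}=\Big(1-\frac1h\Big)(x^t-w^t)+\frac1h\Big(x^t-\pi^{t+1}+h(x^{t+1}-x^t)\Big).$$
By convexity, $\Phi_{t+1}$ exceeds $\|x^t-w^t\|^2_{[t_0,t]}$ by at most the $t$-th summand in the statement. Sum over $t$ and apply Lemma 2. $\diamond$

**Theorem 3.** *For all $m\ge2$, $\kappa>1$ and $p,q\ge0$,*
$$\rho(p,q)\le C\min\Big\{\frac{\lambda(p+1)}r,\ \frac{\lambda^{3/2}}{r^{2/3}}\Big\}.$$
*If $q\le p$, then also $\rho(p,q)\le C\lambda\sqrt{q+1}/r$.*

This implies the upper bound in (2), because $\sqrt{q+1}\ge r^{1/3}/\sqrt2$ when $q>p$.

**Proof.** Write $x^t=u^{t+q+1}$, so that $x^{t+1}-x^t=\Delta^{t+q+1}$. Each period contributes at most $\log\kappa$ to the regret in absolute value. We may therefore ignore $O(r)$ periods at the end of the horizon.

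*1. Short memory.* Use the SVRP. By (5),
$$f^t(x^t)-f^t(u^{t+r})\le\kappa\sum_{j=t+q+1}^{t+r-1}|\langle\Delta^j,z^t\rangle|\le\frac\kappa2\sum_{j=t+q+1}^{t+r-1}(\ell_t+v_j).$$
The sum has $p$ terms. Now (4), Lemma 3 and Theorem 1 give $\rho(p,q)\le20\kappa^3\lambda(p+1)/r$.

*2. Short foresight.* Let $q\le p$, and cut time into intervals of $p+1\ge r/2$ periods. On each interval use the anchored portfolio with $\pi^t=u^t$, $h=q+1$ and $\eta=\kappa\sqrt h$.

For $t<j\le t+q+1$ we have $[t_0,t]\subset[t-p,t]\subset K_j$. Hence
$$\|x^t-u^{t+1}\|^2_{[t_0,t]}\le q\sum_{j=t+1}^{t+q}v_j,\qquad\|x^{t+1}-x^t\|^2_{[t_0,t]}\le v_{t+q+1}.$$
Lemmas 3 and 4 yield
$$2\eta\,\rho(p,q)\le\frac{\eta^2\kappa^2\lambda+2}{p+1}+4h\cdot\frac{20\kappa^2\lambda}r .$$
So $\rho(p,q)\le C\lambda\sqrt{q+1}/r$.

*3. Arbitrary windows.* Let $h=\lceil r^{2/3}\rceil$ and $G=\{\pi\in X:\ mr\pi\in\mathbb Z^m\}$. Then $|G|\le(e(r+1))^m$, and every portfolio is within $\ell^1$-distance $1/r$ of $G$.

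A *plan* consists of a duration at most $h$, a constant anchor $\pi\in G$ and a step $\eta\in\{\kappa,2\kappa,\dots,2r^2\kappa\}$. The logarithm of the number of plans is at most $C\lambda$. Divide the capital equally among all plans, each running its anchored portfolio. Whenever a plan expires, divide its capital in the same way. This strategy loses at most $C\lambda$ per plan against any succession of plans, including one chosen in hindsight.

We choose such a succession. Write $\ell(I)=\sum_{t\in I}\ell_t$. Start each block $I=[t_0,t_1]$ with one period, and add the next period as long as the enlarged block has $|I|\le h$ and $\ell(I)\le1/2$. A block shorter than $h$ has $\ell(I)+\ell_{t_1+1}>1/2$. By (4), the asymptotic number of blocks per period is at most $1/h+16\lambda/r$.

Let $t_0\le t<t_1$ and $j=t+q+1$. Then $K_j\cup I$ is an interval, and (5) gives
$$\sum_{\tau\in I}\langle\Delta^j,z^\tau\rangle^2\le\ell(I)\Big(v_j+\sum_{\tau\in I}\langle\Delta^j,z^\tau\rangle^2\Big).$$
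Since $\ell(I)\le1/2$, the left side is at most $2\ell(I)v_j$. Put
$$v(I)=\sum_{t=t_0}^{t_1-1}v_{t+q+1},\qquad Q=h\,\ell(I)\,v(I),\qquad V=\sum_{t=t_0}^{t_1-1}\|x^{t+1}-x^t\|_I^2 .$$
We have shown that $hV\le2+2Q$. Also $Q\le2r^3$, because $v_j\le4r$. For a block of one period, $V=Q=0$.

Choose $\pi\in G$ within $\ell^1$-distance $1/r$ of $x^{t_0}$. Then $\|x^{t_0}-\pi\|_I^2\le2$, so $\|x^t-\pi\|_I^2\le4+2hV$ on $I$. Lemma 4 gives
$$2\eta R_I\le\eta^2\kappa^2\lambda+10+6hV\le\eta^2\kappa^2\lambda+22+12Q .$$
The step $\eta=\kappa\max\{1,\lceil\sqrt{Q/\lambda}\,\rceil\}$ is available, and with it
$$R_I\le C\big(\lambda+\sqrt{\lambda Q}\big)\le C\lambda+C\sqrt{\lambda h}\,\big(\ell(I)+v(I)\big).$$
Summing over blocks with (4) and Lemma 3, we find
$$\rho(p,q)\le C\Big(\frac\lambda h+\frac{\lambda^2}r+\frac{\lambda^{3/2}\sqrt h}r\Big).$$
If $\lambda\le r^{2/3}$, this is at most $C\lambda^{3/2}r^{-2/3}$. Otherwise the claim follows from $\rho(p,q)\le\log\kappa$. $\diamond$

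The strategies of steps 1 and 2 solve one or two convex problems per period. The strategy of step 3 keeps $r^{O(m)}$ accounts, a number which is polynomial only for fixed $m$.

## 4 Worst-case markets for variable rebalanced portfolios

We first show that no strategy improves on the order in Theorem 1. The proof combines the be-the-leader inequality [10] with Shtarkov's bound [15].

**Theorem 4.** *Let $\beta=(\kappa-1)/(m+\kappa-1)$, and suppose that $r\ge(8m/\beta)^4$. Then*
$$\rho(0,r-1)\ge\frac{(m-1)\log r}{8r}.$$

**Proof.** Alternate $r$ active periods with $r$ flat ones. In an active period the benchmark holds a BCRP for the rest of the active block. Backward induction shows that it earns on the block at least as much as the BCRP of the whole block.

In an active period let one stock $i$ have price relative $1$, and let the others have $1/\kappa$. The return of $x$ is a fixed multiple of the probability
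$$P_x(i)=\frac{1+(\kappa-1)x_i}{m+\kappa-1}.$$
Given the earlier history, a strategy thus defines a probability distribution on the $m^r$ outcomes of the block. For some outcome its regret on the block is therefore at least $\log\Sigma$, where
$$\Sigma=\sum_{i_1,\dots,i_r}\ \max_{x\in X}\ \prod_{t=1}^rP_x(i_t).$$

Let $M=\lfloor\beta\sqrt r/4\rfloor$, and consider the portfolios with $Mx\in\mathbb Z^m$. Their number is at least $((M+1)/m)^{m-1}\ge(2r^{1/4})^{m-1}$. The corresponding vectors $P_x$ are at Euclidean distance at least $4/\sqrt r$ from one another.

By Chebyshev's inequality, the empirical frequencies of $r$ draws from $P_x$ are at distance less than $2/\sqrt r$ from $P_x$ with probability at least $3/4$. These events are disjoint, so $\Sigma\ge r^{(m-1)/4}$. Choosing a worst outcome in each block proves the theorem. $\diamond$

A two-sided window allows a much stronger attack. The market first produces unpredictable noise. Then, $q$ periods later, it produces returns which steer the benchmark so that it fits this noise. The fitting uses tents with selected signs, as in lower bounds for nonparametric regression (see [13]).

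The difficulty is that the benchmark must also trade during the steering periods, where it could lose more than it gained. We arrange that it holds the better stock in every one of them. This requires both memory and foresight.

**Theorem 5.** *For all $m\ge2$, $\kappa>1$ and $p,q\ge0$, with $s=\min\{p,q\}$,*
$$\rho(p,q)\ge c\,\frac{\min\{\sqrt{s+1},\,r^{1/3}\}}r .$$

**Proof.** We construct a random market in which every strategy has large expected regret. This suffices by the reverse Fatou lemma, since regret per period is bounded.

*1. Reduction to two stocks.* Let $\gamma=\min\{1/4000,(\kappa-1)/(\kappa+1)\}$. Two stocks have price relatives proportional to $(1+\zeta_t,1-\zeta_t)$, with $|\zeta_t|\le\gamma$. Any further stocks copy the first. A portfolio is then a position $\theta\in[-1,1]$ with return $1+\theta\zeta_t$.

For a window, let
$$D(\theta)=\sum_t\frac{\zeta_t}{1+\theta\zeta_t}$$
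be the derivative of its objective function. Unless the whole window is flat, $D$ is strictly decreasing. The benchmark holds $1$ if $D(1)\ge0$, holds $-1$ if $D(-1)\le0$, and otherwise holds the zero of $D$.

Put $h=\lfloor\min\{s,r^{2/3}\}/12\rfloor$. If $h=0$, alternate one period in which $\zeta=\pm\gamma$ with equal probabilities and $r$ flat periods. This gives $\rho(p,q)\ge\log(1+\gamma)/(r+1)$, which is enough. From now on $h\ge1$.

*2. Layout.* Let $L$ be the largest multiple of $2h$ with $6L\le s$, so that $L\ge s/12$. The market consists of independent copies of a stretch of $3r$ periods, numbered from 1. All periods are flat except those of the *noise clusters* and *steering clusters*
$$N_i=[t_i+1,\,t_i+3L],\qquad T_i=[t_i+q+1,\,t_i+q+3L],\qquad1\le i\le J,$$
and of one or two additional steering clusters. There are two layouts.

- **A.** If $q\le9p$, take $J=\max\{1,\lfloor p/(3q)\rfloor\}$ and $t_i=3L+3q(i-1)$. Add $T_0=[1,3L]$.
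- **B.** If $q>9p$, take $J=\lfloor q/(3p)\rfloor-2$ and $t_i=3pi$. Add $T_0$ and $T_{J+1}$, defined by the formula for $T_i$ above.

In both layouts $Js\ge r/24$, and so $JL\ge r/288$. The clusters are disjoint and contain at most $12JL$ periods. They lie in $[1,2r]$, so the window of a cluster period meets no cluster of another stretch.

Put
$$\eta=\gamma/J,\qquad A=L\eta/4,\qquad\varepsilon=\eta/64,\qquad\sigma_i=(-1)^{i+1}.$$
We shall choose the values so that $|\zeta_t|\le\eta$ everywhere and the sum over each $N_i$ is zero. On $T_i$ we shall have $\sigma_i\zeta_t\ge0$ and
$$\sum_{t\in T_i}\zeta_t=\begin{cases}-A,&i=0,\\ 2\sigma_iA,&1\le i\le J,\\ \sigma_{J+1}A-A/2,&i=J+1.\end{cases}\tag{10}$$
On $T_0$ and $T_{J+1}$ the values are constant. The layouts have two properties.

(a) The window of the $j$-th period of $N_i$ contains exactly the first $j$ periods of $T_i$. Its other cluster periods precede $T_i$ and do not depend on $j$. They form $T_0,\dots,T_{i-1}$ and complete noise clusters, namely $N_1,\dots,N_i$ in layout A and $N_i,\dots,N_J$ in layout B. Their values sum to $-\sigma_iA$.

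(b) In the window of a period of $T_i$, the sum of the steering values, multiplied by $\sigma_i$, is at least $A/2$. There are three cases.

- In layout A with $p\ge3q$ or $i=0$, the steering periods in the window form $T_0,\dots,T_i$. Their sum is $\sigma_iA$.
- In the remaining case of layout A we have $i=J=1$. The window contains $T_1$ and possibly some or all of $T_0$, so the sum is at least $A$.
- In layout B the steering periods in the window form $T_i,\dots,T_{J+1}$. Their sum is $\sigma_iA-A/2$ for $i\ge1$, and $-A/2$ for $i=0$.

Any collection of cluster periods of one stretch with $|\zeta_t|\le\eta$ has $\sum\zeta_t^2\le12\gamma L\eta$. Its derivative therefore satisfies, on $[-1,1]$,
$$\Big|D(\theta)-\sum\zeta_t\Big|\le2\sum\zeta_t^2\le\frac A{40},\qquad|D'(\theta)|\le4\sum\zeta_t^2\le48\gamma L\eta .\tag{11}$$
We define the values in chronological order, so (11) applies at each step to those already defined. We describe clusters with $\sigma_i=1$. For $\sigma_i=-1$, reverse the signs of all values and positions.

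*3. Noise clusters.* In the first $L$ periods of $N_i$ take $\zeta=-\varepsilon$. Let $\bar\theta_j=-1+2j/L$. In the $j$-th of the middle $L$ periods take an independent value $\chi_j=\pm\varepsilon$, with
$$\mathbf P(\chi_j=\varepsilon)=(1+\bar\theta_j\varepsilon)/2.$$
In the $j$-th of the last $L$ periods take $\zeta=\varepsilon-\chi_j\ge0$. The total is zero, and the sum over any subinterval has absolute value at most $2L\varepsilon=A/8$.

The variables $\xi_j=\chi_j/(1+\bar\theta_j\chi_j)$ are independent, have mean zero, and satisfy $\varepsilon/2\le|\xi_j|\le2\varepsilon$.

Divide the middle periods into groups of $2h$. At the $l$-th place of a group put $\tau_j=(2/L)\min\{l,2h-l\}$. For each group let $Y=\sum\tau_j\xi_j$, and define on that group the target positions
$$\theta_j=\bar\theta_j+\operatorname{sign}(Y)\,\tau_j.$$
With $\theta_0=-1$ we have $0\le\theta_j-\theta_{j-1}\le4/L$ and $\theta_L=1$.

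*4. Steering clusters.* Let $D_j$ be the derivative for the window of the $j$-th period of $N_i$. Let $D_0$ be the same derivative with $T_i$ omitted. By (a), $D_j$ is obtained from $D_{j-1}$ by adding the term of the $j$-th period of $T_i$. By (a) and (11), $-5A/4\le D_0(-1)<0$.

In the first $L$ periods of $T_i$ take the common value $\zeta>0$ for which $L\zeta/(1-\zeta)=-D_0(-1)$. These values total at most $5A/4$. We have $D_j(-1)\le0$ for $j\le L$, and $D_L(\theta_0)=0$.

For $1\le j\le L$, suppose that $D_{L+j-1}(\theta_{j-1})=0$, and put $g=-D_{L+j-1}(\theta_j)$. By (11), $0\le g\le192\gamma\eta$. In period $L+j$ of $T_i$ take
$$\zeta=\frac g{1-\theta_jg}\in[0,\eta/8].$$
Then $\zeta/(1+\theta_j\zeta)=g$, so $D_{L+j}(\theta_j)=0$. These $L$ values total at most $A/2$.

In the last $L$ periods take the common positive value which brings the total of $T_i$ to $2A$. It is at most $\eta/2$, and $D_j(1)\ge0$ for $j\ge2L$. This establishes (10) and $|\zeta_t|\le\eta$.

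*5. Regret.* By step 4, the benchmark holds $-1$ in the first third of $N_i$, the targets $\theta_j$ in the middle third, and $1$ in the last third.

The window of a period of any $T_i$ cuts at most two noise clusters. By (b) and (11),
$$\sigma_iD(\theta)\ge A/2-A/4-A/40>0,$$
so the benchmark holds $\sigma_i$ there. Thus, outside the middle thirds of the noise clusters, it always holds a best stock. The regret of those periods is nonnegative.

In a middle period, $\chi_j$ is independent of all earlier price relatives. For every position $\theta$,
$$\mathbf E\,\frac{1+\theta\chi_j}{1+\bar\theta_j\chi_j}=1+(\theta-\bar\theta_j)\,\mathbf E\xi_j=1.$$
By Jensen's inequality, no strategy has a larger expected logarithmic return than $\bar\theta_j$. Put $\nu^2=\mathbf EY^2$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the expected regret on a group is at least
$$\mathbf E\sum\log\big(1+\operatorname{sign}(Y)\tau_j\xi_j\big)\ge\mathbf E|Y|-\nu^2 .$$

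From $\mathbf E\xi_j^4\le16(\mathbf E\xi_j^2)^2$ and independence we get $\mathbf EY^4\le16\nu^4$. Hölder's inequality then gives $\mathbf E|Y|\ge\nu/4$. On a group $\sum\tau_j^2=4(2h^3+h)/(3L^2)$, so
$$\frac{\varepsilon h^{3/2}}{2L}\le\nu\le\frac{4\varepsilon h^{3/2}}L\le18\gamma<\frac18 .$$
Here we used $JL\ge r/288$ and $h^{3/2}\le r$. The expected regret on a group is therefore at least $\nu/8$.

A stretch contains $JL/(2h)$ groups, so its expected regret is at least $J\varepsilon\sqrt h/32=\gamma\sqrt h/2048$. Divide by $3r$ and use $h\ge\min\{s,r^{2/3}\}/24$. $\diamond$

## 5 Short memory and directions for further research

For bounded markets, Theorems 1 and 4 settle the order of the asymptotic comparison proposed in [4]. They also show that, against this benchmark, the window length need not be known. Theorems 3 and 5 show that the low price of the BVRP depends on the position of its window. For fixed $m$ and $\kappa$, and $r\to\infty$, inequality (2) gives
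$$\rho(p,q)=r^{-1+o(1)}\quad\text{if and only if}\quad1+\min\{p,q\}=r^{o(1)}.$$

The following questions remain open.

- For $1\ll p<\min\{q,r^{2/3}\}$ we have only placed $r\rho(p,q)$ between $\sqrt p$ and $\min\{p,r^{1/3}\}$, up to logarithms. We conjecture that the lower bound is correct for fixed $m$. The order of the price would then be symmetric in past and future.
- For unrestricted markets, the bound of Theorem 2 is exponential in $m$, and Theorem 3 does not apply.
- Trading costs, the third question of [4] and a subject of [5], are not covered here.
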